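# The gain of alternating boundary control for a bimolecular reaction–diffusion system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two substances are fed periodically into a catalyst through Robin boundary conditions and react at a rate proportional to $uv$. We compare the mean conversion with that of the steady feed using the same amounts. If the substances are fed in turn, each at a fixed level and without pauses, the conversion is less than twice the steady one, for every domain, switching pattern and choice of coefficients. The factor 2 is optimal in each dimension $N\ge2$ when the domain, its permeable boundary part and the coefficients are free. In a slab, alternation strictly lowers the conversion of sufficiently slow reactions, but it raises the conversion of some fast ones. The bound extends to convex boundary laws and can fail by any factor for concave ones.

## 1 Introduction

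Barthel, John and Tröltzsch [2] study a catalyst in which a harmful substance with concentration $v$ is neutralized by a substance with concentration $u$; see [5] for closely related state equations. They motivate their control constraints by the statement that supplying the substances in turn makes the catalyst more efficient. A comparison with steady operation is not carried out. We ask whether the model can produce such an advantage, and how large it can be.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, and let $\Gamma_0\subset\partial\Omega$ have positive surface measure. Put $Q=\Omega\times(0,T)$, $\Sigma_0=\Gamma_0\times(0,T)$ and $\Sigma_1=(\partial\Omega\setminus\Gamma_0)\times(0,T)$. The periodic regime is described by

$$
(E1)\quad\left\{\begin{array}{rcll}
u_t-k_1\Delta u+\alpha_1u&=&-\gamma_1uv&\text{in }Q,\\
v_t-k_2\Delta v+\alpha_2v&=&-\gamma_2uv&\text{in }Q,\\
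k_1\partial_\nu u+u&=&c(t)&\text{on }\Sigma_0,\\
k_2\partial_\nu v+v&=&d(t)&\text{on }\Sigma_0,\\
\partial_\nu u=\partial_\nu v&=&0&\text{on }\Sigma_1,\\
(u,v)(\cdot,0)&=&(u,v)(\cdot,T)&\text{in }\Omega,
\end{array}\right.
$$

with constants $k_j>0$ and $\alpha_j,\gamma_j\ge0$. The catalyst of [2] is the *slab* $\Omega=(0,l)$, $\Gamma_0=\{0\}$.

A *feed* is a pair $(c,d)$ of nonnegative, nonzero functions in $L^\infty(0,T)$, extended periodically. The mean over a period is denoted by $\langle\cdot\rangle$. We define the *conversion* and the *gain* by

$$
R(c,d)=\int_\Omega\langle uv\rangle\,dx,\qquad g(c,d)=\frac{R(c,d)}{R(\langle c\rangle,\langle d\rangle)}.
$$

Thus efficiency is measured by the amount $\gamma_2R$ neutralized per unit time, rather than by the tracking functional of [2]. We also use the duty ratios

$$
\theta_1=\frac{\langle c\rangle}{\|c\|_\infty},\qquad \theta_2=\frac{\langle d\rangle}{\|d\|_\infty},\qquad\theta=\theta_1+\theta_2 .
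$$

A feed is called *alternating* if

$$
c=c_0\chi,\qquad d=d_0(1-\chi)\tag{1}
$$

with constants $c_0,d_0>0$ and a measurable function $\chi$ with values in $\{0,1\}$. In this case $\theta=1$. Pauses between the pulses lead to $\theta<1$.

Our results for (E1) are the following.

* If $\gamma_1,\gamma_2>0$, every feed satisfies $g<2/\min(\theta,1)$. In particular, **every alternating feed has $g<2$** (Theorem 2.4).
* For each $N\ge2$ and $\theta\in(0,1]$, this constant cannot be lowered. It is approached by two pulses of equal length, as used in [2] for $\theta=1$, in horn-shaped domains with suitable $\Gamma_0$ and coefficients (Corollary 2.7).
* In the slab, every alternating feed has $g<1$ if $\gamma_1d_0+\gamma_2c_0$ is below a threshold depending only on $l,k_j,\alpha_j$ (Theorem 2.9). This smallness condition cannot be dropped (Theorem 2.11).

We do not determine the best constant for the slab, or for prescribed unequal duty ratios.

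Periodic operation has a long history in chemical engineering, surveyed in [14]. Improvements have been found in adsorption models [15], in simulations of CO oxidation in porous catalysts [7], and in simulations of chromatographic reactors [9]. For a single reactant in plug flow, the optimal periodic feed is determined in [17]. In control theory, the difference between periodic and steady output is known as the gain of entrainment [8]. Massas and Margaliot proved that it is nonpositive for the ribosome flow model [10]. They also obtained an exact formula for feedforward cascades [11], where finding bounds is listed as a topic for further research. These rigorous results concern ordinary differential equations or a scalar transport equation. I am not aware of an earlier sharp bound for a coupled diffusion system.

Several of our tools are classical. We use monotone iteration [13], McCormick's linear bounds for a product [12], and thin domain limits [6]. Testing periodic perturbations frequency by frequency goes back to [3], and weighted identities for the gain appear in [10, 11]. The main ingredients specific to (E1) are a sign property of the adjoint states for unequal diffusivities (Lemma 2.3), a diffusive delay line (Theorem 2.6), and a phase inequality for the slab (Lemma 2.8).

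Section 2 treats (E1). Motivated by the second problem of [2], Section 3 concerns the system (E2) obtained by replacing the conditions on $\Sigma_0$ with

$$
(E2)\qquad k_1\partial_\nu u+b_1(u)=c(t),\qquad k_2\partial_\nu v+b_2(v)=d(t).
$$

**Assumption (A1).** The functions $b_j\in C^1[0,\infty)$ are strictly increasing and unbounded, and $b_j(0)=0$.

The upper bound persists if both $b_j$ are convex, as for the Stefan–Boltzmann law. Under (A1) alone, the gain is unbounded.

## 2 The gain under linear boundary conditions

### 2.1 Existence of a periodic state

Let $W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):y_t\in L^2(0,T;H^1(\Omega)^*)\}$. The forms

$$
a_j(y,\varphi)=\int_\Omega(k_j\nabla y\cdot\nabla\varphi+\alpha_jy\varphi)+\int_{\Gamma_0}y\varphi
$$

are coercive on $H^1(\Omega)$. For $0\le P\in L^\infty(Q)$ and square integrable data $f,e$, consider

$$
(y_t,\varphi)+a_j(y,\varphi)+\int_\Omega Py\varphi=\int_\Omega f\varphi+\int_{\Gamma_0}e\varphi\qquad\forall\varphi\in H^1(\Omega).\tag{2}
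$$

The period map is a contraction in $L^2(\Omega)$, so (2) has exactly one periodic solution in $W(0,T)$. Periodic sub- and supersolutions are ordered. To see this, test with the positive part of their difference and integrate over a period.

**Definition 2.1.** A *periodic state* is a pair of nonnegative periodic functions $u,v\in W(0,T)\cap L^\infty(Q)$ that satisfy (2) with $f=0$ and with $(j,P,e)=(1,\gamma_1v,c)$ and $(2,\gamma_2u,d)$, respectively.

**Theorem 2.2.** *Every feed has exactly one periodic state. It depends continuously in $L^2(Q)^2$ on $(\gamma_1,\gamma_2)\in[0,\infty)^2$ and on the feed, with respect to weak-star convergence of sequences. For a constant feed, it is independent of $t$ and positive in $\Omega$.*

*Proof.* (i) *Existence.* Let $S_1(v)$ and $S_2(u)$ solve the two linear problems of Definition 2.1. Both maps reverse order, with values in $[0,\|c\|_\infty]$ and $[0,\|d\|_\infty]$, respectively. Put $v_0=0$, $u_n=S_1(v_n)$ and $v_{n+1}=S_2(u_n)$. Then $u_n$ decreases, $v_n$ increases, and both sequences are bounded in $W(0,T)$. Their limit $(u,v)$ is a periodic state.

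(ii) *Uniqueness.* If $\gamma_1\gamma_2=0$, the equations can be solved successively. Otherwise, let $(\hat u,\hat v)$ be another periodic state. By induction, $\hat u\le u_n$ and $\hat v\ge v_n$. The nonnegative functions $y_1=\gamma_2\langle u-\hat u\rangle$ and $y_2=\gamma_1\langle\hat v-v\rangle$ satisfy

$$a_1(y_1,\varphi)+a_2(y_2,\varphi)=0\qquad\forall\varphi\in H^1(\Omega).$$

Taking $\varphi=1$ gives $\alpha_jy_j=0$ in $\Omega$ and $y_j=0$ on $\Gamma_0$. Taking $\varphi=k_1y_1+k_2y_2$ then gives $\nabla\varphi=0$. Hence $y_1=y_2=0$, and the states coincide.

(iii) Continuity follows from the uniform bounds, the compact embedding $W(0,T)\subset L^2(Q)$, and uniqueness. For a constant feed, uniqueness implies invariance under time shifts, and the strong maximum principle gives positivity. □

In particular, the gain is well defined and has the same continuity properties. Throughout, $(u_*,v_*)$ is the state for $(\langle c\rangle,\langle d\rangle)$, and

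$$r=\langle uv\rangle,\qquad r_*=u_*v_*,\qquad R=\int_\Omega r,\qquad R_*=\int_\Omega r_* .$$

### 2.2 Adjoint states and the upper bound

Define $G_j$ by $a_j(G_jf,\varphi)=\int_\Omega f\varphi$ for all $\varphi\in H^1(\Omega)$. These operators are compact and self-adjoint in $L^2(\Omega)$. If $f\ge0$ and $f\neq0$, then $G_jf>0$ almost everywhere.

**Lemma 2.3.** *Let $0\le P_1,P_2\in L^\infty(\Omega)$. There is a nonzero $\rho\in H^1(\Omega)$ with $0\le\rho\le1$ and*

$$\rho+G_1(P_1\rho)+G_2(P_2\rho)=1.\tag{3}$$

*Consequently, for all $f\in L^2(\Omega)$,*

$$\int_\Omega f=\int_\Omega\rho\,(f+P_1G_1f+P_2G_2f).\tag{4}$$

*Proof.* By Schauder's theorem, the map $\eta\mapsto(1-G_1(P_1\eta)-G_2(P_2\eta))^+$ has a fixed point in $\{\eta\in L^2(\Omega):0\le\eta\le1\}$. Define the adjoint states $p_j=G_j(P_j\eta)\ge0$, and put $\rho=1-p_1-p_2$. Then $\rho^+=\eta$. Moreover $\rho^+\ne0$, since $\eta=0$ would give $\rho=1$.

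Test the equation for $p_j$ with $\rho^-=\max(-\rho,0)$. Since $\rho^+\rho^-=0$,

$$
k_j\int_\Omega\nabla p_j\cdot\nabla\rho^-=-\alpha_j\int_\Omega p_j\rho^--\int_{\Gamma_0}p_j\rho^-\le0 .
$$

Dividing by $k_j$ and adding, we obtain

$$\int_\Omega|\nabla\rho^-|^2=\int_\Omega\nabla(p_1+p_2)\cdot\nabla\rho^-\le0.$$

So $\rho^-$ is constant, and it vanishes because $\rho^+\neq0$. Thus $\rho=\eta$, which proves (3). Self-adjointness gives (4). □

**Theorem 2.4.** *If $\gamma_1,\gamma_2>0$, every feed satisfies*

$$g(c,d)<\frac{2}{\min(\theta,1)}.$$

*Proof.* Let $h_1,h_2$ be the steady states without reaction for the data $\langle c\rangle,\langle d\rangle$. Comparison and averaging in time yield

$$
\begin{aligned}
\theta_1u&\le h_1,&\qquad\langle u\rangle&\le h_1-\gamma_1G_1r,&\qquad u_*&=h_1-\gamma_1G_1r_*,\\
\theta_2v&\le h_2,&\langle v\rangle&\le h_2-\gamma_2G_2r,&v_*&=h_2-\gamma_2G_2r_*.
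\end{aligned}\tag{5}
$$

The middle relations are in fact equalities, but we only use the inequalities. Set

$$Lf=f+\gamma_1h_2\,G_1f+\gamma_2h_1\,G_2f .$$

The first two columns of (5) give

$$
\theta r\le h_1\langle v\rangle+h_2\langle u\rangle\le2h_1h_2-\gamma_1h_2G_1r-\gamma_2h_1G_2r .
$$

Since $r\ge0$ and $G_jr\ge0$, it follows that $\min(\theta,1)\,Lr\le2h_1h_2$. Multiplying the two identities in the last column gives

$$Lr_*=h_1h_2+\gamma_1\gamma_2(G_1r_*)(G_2r_*)>h_1h_2 .$$

Therefore $\min(\theta,1)\,Lr<2Lr_*$ almost everywhere. Multiply by the weight $\rho$ of Lemma 2.3 for $P_1=\gamma_1h_2$, $P_2=\gamma_2h_1$, and integrate. By (4), the result is $\min(\theta,1)R<2R_*$. □

Another choice of the weight leads to an exact formula.

**Lemma 2.5.** *Let $\rho$ be given by Lemma 2.3 for $P_1=\gamma_1v_*$ and $P_2=\gamma_2u_*$. Then*

$$R-R_*=\int_\Omega\rho\,\big\langle(u-u_*)(v-v_*)\big\rangle\,dx.\tag{6}$$

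*Proof.* For $f=r-r_*$ we have $\langle u-u_*\rangle=-\gamma_1G_1f$ and $\langle v-v_*\rangle=-\gamma_2G_2f$. Hence $\langle(u-u_*)(v-v_*)\rangle=f+P_1G_1f+P_2G_2f$, and (4) applies. □

### 2.3 Sharpness of the bound

For $\omega\in\mathbb R$, let $U_\omega$ and $V_\omega$ be the complex solutions of

$$
a_j(Y,\varphi)+i\omega\int_\Omega Y\varphi=\int_{\Gamma_0}\varphi\qquad\forall\varphi\in H^1(\Omega)\tag{7}
$$

for $j=1$ and $j=2$, respectively. Without reaction, $\operatorname{Re}(U_\omega e^{i\omega t})$ is the response to the boundary datum $\cos\omega t$. Comparison therefore gives $|U_\omega|\le U_0\le1$, and likewise $|V_\omega|\le V_0\le1$.

The next theorem shows that a catalyst can act as if one feed were delayed by an arbitrary time.

**Theorem 2.6.** *Let $N\ge2$, a feed $(c,d)$ and numbers $\tau,\delta>0$ be given. There are $\Omega\subset\mathbb R^N$, $\Gamma_0$ and constants $k_j,\gamma_j>0$, $\alpha_j\ge0$ such that*

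$$
\left|g(c,d)-\frac{\langle c(\cdot-\tau)\,d\rangle}{\langle c\rangle\langle d\rangle}\right|<\delta .
$$

In the construction, $u$ travels through an exponential horn from its wide end to its narrow end, almost without distortion. The substance $v$ responds almost instantaneously, and its mass is concentrated near the narrow end.

*Proof.* By Theorem 2.2, it suffices to treat $\gamma_1=\gamma_2=0$. We may also take $N=2$, and form products of $\Omega$ and $\Gamma_0$ with $(0,1)^{N-2}$ for larger $N$. Let $\hat c_n,\hat d_n$ be the Fourier coefficients at $\omega_n=2\pi n/T$. By Parseval's identity,

$$
g(c,d)=\frac1{\langle c\rangle\langle d\rangle}\sum_{n\in\mathbb Z}\hat c_n\overline{\hat d_n}\,q(\omega_n),\qquad q(\omega)=\frac{\int_\Omega U_\omega\overline{V_\omega}}{\int_\Omega U_0V_0}.
$$

For $m,s,\varepsilon>0$ with $\varepsilon s<\tau$, put $\sigma(x)=e^{m^2x}$ and choose

$$
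\begin{gathered}
\Omega=\{(x,y):0<x<\tau,\ 0<y<\varepsilon\sigma(x)\},\\
\Gamma_0=\big((0,\varepsilon s)\times\{0\}\big)\cup\big(\{\tau\}\times(0,\varepsilon\sigma(\tau))\big),\\
k_1=m^{-2},\qquad\alpha_1=0,\qquad k_2=s^2,\qquad\alpha_2=s^2m(m+m^2).
\end{gathered}
$$

We have $|q|\le1$ and $\sum|\hat c_n\hat d_n|<\infty$. By dominated convergence, it is enough to show for each fixed $\omega$ that

$$\lim_{m\to\infty}\,\lim_{s\to\infty}\,\lim_{\varepsilon\to0}q(\omega)=e^{-i\omega\tau}.\tag{8}$$

(i) *The limit $\varepsilon\to0$.* Substitute $y=\varepsilon\eta$. On $\Omega'=\{0<x<\tau,\ 0<\eta<\sigma(x)\}$, equation (7) becomes

$$
\int_{\Omega'}\Big(k_jY_x\varphi_x+\frac{k_j}{\varepsilon^2}Y_\eta\varphi_\eta+(\alpha_j+i\omega)Y\varphi\Big)
+\int_0^{\sigma(\tau)}\!\big((Y-1)\varphi\big)(\tau,\eta)\,d\eta
+\frac1\varepsilon\int_0^{\varepsilon s}\!\big((Y-1)\varphi\big)(x,0)\,dx=0 .
$$

Testing with $\overline Y$ and using $|Y|\le1$ gives $\|Y_x\|_{L^2}\le C$ and $\|Y_\eta\|_{L^2}\le C\varepsilon$. Along a subsequence, $Y$ converges weakly in $H^1(\Omega')$ and strongly in $L^2(\Omega')$ to a function of $x$ alone. The averages $A(x)=\int_0^1Y(x,\eta)\,d\eta$ are bounded in $H^1(0,\tau)$, so they converge uniformly to the same limit. Furthermore,

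$$
\frac1\varepsilon\int_0^{\varepsilon s}|Y(x,0)-A(x)|\,dx\le\frac{\sqrt{\varepsilon s}}{\varepsilon}\|Y_\eta\|_{L^2}\to0 .
$$

With smooth test functions $\varphi(x)$, we find that the limit solves

$$
k_j(Y''+m^2Y')=(\alpha_j+i\omega)Y,\qquad -k_jY'(0)+sY(0)=s,\qquad k_jY'(\tau)+Y(\tau)=1.\tag{9}
$$

This problem is coercive with the weight $\sigma$, so the whole family converges. The limit of $q$ is the corresponding quotient of integrals over $(0,\tau)$ with respect to $\sigma\,dx$.

(ii) *The limit $s\to\infty$.* Solutions of uniquely solvable linear two-point problems depend continuously on the coefficients and data. Hence the solutions of (9) satisfy $U_\omega\to X$ and $sV_\omega\to w$ uniformly, where

$$
\begin{aligned}
&m^{-2}X''+X'=i\omega X,&&X(0)=1,&&m^{-2}X'(\tau)+X(\tau)=1,\\
&w''+m^2w'=m(m+m^2)w,\quad&&w'(0)=-1,\quad&&w'(\tau)=0 .
\end{aligned}
$$

Both limit problems are again coercive. The characteristic roots for $w$ are $m$ and $-m-m^2$, so $\sigma w$ is a positive multiple of

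$$W_m(x)=me^{-mx}+e^{-m\tau}(m+m^2)e^{(m+m^2)(x-\tau)}.$$

Since $U_0\equiv1$, the quotient tends to $\int_0^\tau XW_m\big/\int_0^\tau W_m$.

(iii) *The limit $m\to\infty$.* We have $X=C_1e^{\lambda_1(x-\tau)}+C_2e^{\lambda_2x}$, with characteristic roots $\lambda_1\to i\omega$ and $\lambda_2=-m^2-\lambda_1$. The boundary conditions read

$$
C_1e^{-\lambda_1\tau}+C_2=1,\qquad C_1(1+\lambda_1m^{-2})-C_2\lambda_1m^{-2}e^{\lambda_2\tau}=1.
$$

Thus $C_1\to1$ and $C_2$ stays bounded. Uniformly in $x$,

$$X(x)=e^{i\omega(x-\tau)}+o(1)+O(e^{-m^2x}).$$

The measures $W_m\,dx$ converge weakly to the unit mass at $0$. Finally, $\int_0^\tau e^{-m^2x}W_m\le(1+m)^{-1}+e^{-m\tau}\to0$. This proves (8). □

**Corollary 2.7.** *Let $N\ge2$ and $0<\theta\le1$. Let $c=c_0$ on $(0,\theta T/2)$ and $d=d_0$ on $(T/2,T/2+\theta T/2)$, both being zero elsewhere in $(0,T)$. The supremum of $g(c,d)$ over all $\Omega\subset\mathbb R^N$, $\Gamma_0$ and coefficients with $\gamma_j>0$ equals $2/\theta$. It is not attained.*

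*Proof.* For $\tau=T/2$, the quotient in Theorem 2.6 is $(\theta/2)/(\theta/2)^2=2/\theta$. Theorem 2.4 gives the strict upper bound. □

### 2.4 Slow reactions in the slab

Let now $\Omega=(0,l)$ and $\Gamma_0=\{0\}$. The preceding construction used slow reactions. We show that in the slab these never profit from alternation, however different the two substances are.

**Lemma 2.8.** *There is $\kappa>0$, depending only on $l,k_j,\alpha_j$, such that*

$$
\operatorname{Re}\int_0^lU_\omega\overline{V_\omega}\,dx\ge\kappa\big(\|U_\omega\|_{L^2}^2+\|V_\omega\|_{L^2}^2\big)\qquad\forall\omega\in\mathbb R .
$$

*Proof.* By conjugation we may assume $\omega\ge0$. On the quadrant $D=\{\operatorname{Re}z\ge0,\ \operatorname{Im}z\ge0\}$, define

$$
\phi_z(x)=\frac{\cosh(\sqrt z\,(l-x))}{\cosh(\sqrt z\,l)},\qquad\Lambda(z)=-\phi_z'(0),\qquad Y(z,k)=\frac{\phi_z}{1+k\Lambda(z)} .
$$

Integration by parts gives $\Lambda(z)=\int|\phi_z'|^2+z\int|\phi_z|^2\in D$. Put

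$$F(z_1,z_2)=\int_0^lY(z_1,k_1)\,\overline{Y(z_2,k_2)}\,dx .$$

The integral in the lemma is the value of $F$ at $z_j=(\alpha_j+i\omega)/k_j$. As $|z|\to\infty$ in $D$,

$$\phi_z(x)=e^{-\sqrt z\,x}+O(e^{-l\operatorname{Re}\sqrt z}),\qquad\Lambda(z)\sim\sqrt z.\tag{10}$$

The function $\operatorname{Re}F$ is continuous on $D\times D$ and harmonic in each variable. By (10), it tends to zero when one variable tends to infinity. We claim that it is positive.

(i) *One variable is real.* By symmetry, let it be $z_2$. Then $Y(z_2,k_2)$ is a positive multiple of $Y(z_2,k_1)$. Let $e_n$ be the orthonormal eigenfunctions of $-d^2/dx^2$ with $e_n(0)=k_1e_n'(0)$ and $e_n'(l)=0$, and let $\lambda_n>0$ be the eigenvalues. The coefficients of $Y(z,k_1)$ in this basis are $e_n(0)/(k_1(z+\lambda_n))$. Hence $F$ is a positive multiple of

$$\sum_n\frac{e_n(0)^2}{(z_1+\lambda_n)(z_2+\lambda_n)},$$

which has positive real part.

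(ii) *Both variables are imaginary.* Let $z_j=i\xi_j$ with $\xi_j>0$, and write $\Lambda_j=\Lambda(z_j)$. Green's formula gives

$$i(\xi_1+\xi_2)\int_0^l\phi_{z_1}\overline{\phi_{z_2}}=\Lambda_1-\overline{\Lambda_2}.$$

So $\operatorname{Re}F$ is a positive multiple of

$$
\begin{aligned}
&\operatorname{Im}\big[(\Lambda_1-\overline{\Lambda_2})(1+k_1\overline{\Lambda_1})(1+k_2\Lambda_2)\big]\\
&\quad=(1+k_1k_2|\Lambda_2|^2)\operatorname{Im}\Lambda_1+(1+k_1k_2|\Lambda_1|^2)\operatorname{Im}\Lambda_2+(k_1+k_2)\operatorname{Im}(\Lambda_1\Lambda_2).
\end{aligned}
$$

This is positive, because $\Lambda_j\in D$ and $\operatorname{Im}\Lambda_j>0$.

(iii) By (i) and (ii), $\operatorname{Re}F>0$ on $\partial D\times\partial D$. The minimum principle in $z_1$ gives positivity on $D\times\partial D$. Applied in $z_2$, it then gives positivity on $D\times D$.

The asserted inequality follows on bounded intervals of $\omega$. For $\omega\to\infty$, put $\mu_j=\sqrt{z_j}\sim e^{i\pi/4}\sqrt{\omega/k_j}$. By (10),

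$$F\sim\frac1{k_1k_2\,\mu_1\overline{\mu_2}\,(\mu_1+\overline{\mu_2})},\qquad\|U_\omega\|_{L^2}^2+\|V_\omega\|_{L^2}^2=O(\omega^{-3/2}).$$

Thus $\omega^{3/2}F$ converges to a number with positive real part, and $\kappa$ can be chosen uniformly. □

**Theorem 2.9.** *For the slab there is $\gamma_*>0$, depending only on $l,k_j,\alpha_j$, with the following property. If $\gamma_1d_0+\gamma_2c_0\le\gamma_*$, then the feed (1) satisfies $g<1$ for every period $T$ and every nonconstant $\chi\in L^\infty(0,T)$ with $0\le\chi\le1$.*

*Proof.* Dividing $u$ by $c_0$ and $v$ by $d_0$ preserves the gain and replaces $(\gamma_1,\gamma_2)$ with $(\gamma_1d_0,\gamma_2c_0)$. So let $c_0=d_0=1$ and $\gamma=\gamma_1+\gamma_2$. All states then take values in $[0,1]$. Write $\|f\|^2=\int_0^l\langle f^2\rangle$, and let $C$ denote constants depending only on $l,k_j,\alpha_j$.

Let $y_j$ be the periodic solution of (2) with $P=f=0$ and $e=\chi-\langle\chi\rangle$. Then $E=\|y_1\|^2+\|y_2\|^2>0$. Parseval's identity and Lemma 2.8 give $\int_0^l\langle y_1y_2\rangle\ge\kappa E$.

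Put $\tilde u=u-u_*$ and $\tilde v=v-v_*$. The functions $\tilde u-y_1$ and $\tilde v+y_2$ solve (2) with $P=e=0$ and $f=-\gamma_j(v_*\tilde u+u\tilde v)$. Testing each equation with its solution and averaging over a period yields

$$\|\tilde u-y_1\|+\|\tilde v+y_2\|\le C\gamma(\|\tilde u\|+\|\tilde v\|).$$

For small $\gamma$, the left-hand side is therefore at most $C\gamma\sqrt E$. By (3), the weight in Lemma 2.5 satisfies $0\le1-\rho\le\gamma_1G_11+\gamma_2G_21\le C\gamma$. Now (6) implies

$$R-R_*\le-\int_0^l\langle y_1y_2\rangle+C\gamma E\le-(\kappa-C\gamma)E,$$

which is negative for small $\gamma$. □

**Remark 2.10.** In a symmetric situation no smallness is needed, in any domain. Let $k_1=k_2$, $\alpha_1=\alpha_2$ and $\gamma_1=\gamma_2>0$, as in Example 1 of [2]. Suppose also that $c_0=d_0$ and $\langle\chi\rangle=1/2$. Then $u_*=v_*$, and $w=u+v$ has the constant boundary datum $c_0$ and satisfies

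$$w_t-k_1\Delta w+\alpha_1w+\tfrac{\gamma_1}2w^2=\tfrac{\gamma_1}2(u-v)^2\ge0.$$

Comparison gives $w\ge2u_*$. Testing with $1$ then yields $2\gamma_1R=c_0|\Gamma_0|-a_1(\langle w\rangle,1)\le2\gamma_1R_*$, so $g\le1$.

### 2.5 An example of a gain in the slab

**Theorem 2.11.** *There are a slab, positive constants $k_j,\alpha_j,\gamma_j$, and an alternating feed with finitely many switches per period such that $g>1$.*

*Proof.* Let $\mu=3+i\sqrt8$, so that $\mu^2=1+i\xi$ with $\xi=6\sqrt8$.

(i) *An integral on the half-line.* For $M>0$, put $\zeta_0=2\sqrt M$ and $\zeta=\zeta_0e^{-x/2}$. In terms of modified Bessel functions,

$$\psi(x)=I_0(\zeta),\qquad f(x)=K_0(\zeta)+\frac{K_1(\zeta_0)}{I_1(\zeta_0)}I_0(\zeta)$$

are positive solutions of $y''=Me^{-x}y$ on $[0,\infty)$. Up to factors, $\psi$ is the only bounded solution, and $f$ is the only solution with $f'(0)=0$.

Recall from [1, 9.7.1–9.7.2] that $I_n(\zeta)\sim e^\zeta/\sqrt{2\pi\zeta}$ and $K_n(\zeta)\sim e^{-\zeta}\sqrt{\pi/(2\zeta)}$ as $\zeta\to\infty$. Since $K_0$ has only a logarithmic singularity at zero, $2\zeta I_0(\zeta)K_0(\zeta)$ is bounded on $(0,\infty)$ and tends to $1$ at infinity. Also, $2\zeta_0K_1(\zeta_0)I_0(\zeta_0)^2/I_1(\zeta_0)\to1$ as $M\to\infty$. The ratio $I_0(\zeta)/I_0(\zeta_0)$ is at most $1$ and tends to $0$ for $x>0$.

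Hence $2\zeta_0f\psi\to e^{x/2}$ for $x>0$, with a majorant $Ce^{x/2}$. It follows that

$$2\zeta_0\int_0^\infty f\psi\,\frac{e^{-\mu x}}\mu\,dx\to\frac1{\mu^2-\mu/2}.$$

Since $\operatorname{Re}(\mu^2-\mu/2)=-1/2$, we can fix $M$ so that the integral has negative real part.

(ii) *A finite interval.* For $l\ge1$, let

$$H_l(x)=\frac{\cosh(l-x)}{\sinh l},\qquad\tilde H_l(x)=\frac{\cosh(\mu(l-x))}{\mu\sinh(\mu l)}.$$

On $[0,l]$, both are bounded in modulus by $Ce^{-x}$, and $H_l\ge e^{-x}$. As $l\to\infty$, they tend to $e^{-x}$ and $e^{-\mu x}/\mu$. Define nonnegative functions $f_l,\psi_l$ by

$$
\begin{aligned}
-f_l''+MH_lf_l&=1/l,&\qquad f_l'(0)&=0,&\quad f_l'(l)&=0,\\
-\psi_l''+MH_l\psi_l&=0,&\psi_l'(0)&=-1,&\psi_l'(l)&=0 .
\end{aligned}
$$

Integration gives $M\int H_lf_l=M\int H_l\psi_l=1$, and then $|f_l'|\le1$ and $-1\le\psi_l'\le0$. Consequently $f_l,\psi_l\le C+x$, with $C$ independent of $l$.

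Along a sequence $l\to\infty$, both functions converge locally in $C^1$ to nonnegative solutions of $y''=Me^{-x}y$ with $M\int_0^\infty e^{-x}y=1$. The first limit has zero derivative at $0$, and the second is nonincreasing. They are therefore positive multiples of $f$ and $\psi$. By dominated convergence, we can fix $l$ such that

$$\operatorname{Re}\int_0^lf_l\psi_l\tilde H_l\,dx<0.\tag{11}$$

(iii) *A harmonic feed.* For $s>0$ and $0<\varepsilon<1$, choose

$$
k_1=\alpha_1=s,\quad k_2=s^2,\quad\alpha_2=s/l,\quad\gamma_1=0,\quad\gamma_2=Ms^3,\quad\omega=s\xi,\quad T=2\pi/\omega,
$$

and $c=1-\varepsilon\cos\omega t$, $d=1+\cos\omega t$. Then $u_*=U_0$ and $u-u_*=-\varepsilon\operatorname{Re}(U_\omega e^{i\omega t})$. As $\varepsilon\to0$, Theorem 2.2 gives $v-v_*\to\operatorname{Re}(Ze^{i\omega t})$ in $L^2(Q)$. Here $Z$ and the weight $\rho$ of Lemma 2.5 solve

$$
\begin{aligned}
-k_2Z''+(\alpha_2+i\omega+\gamma_2U_0)Z&=0,&\quad Z(0)-k_2Z'(0)&=1,&\quad Z'(l)&=0,\\
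-k_2\rho''+(\alpha_2+\gamma_2U_0)\rho&=\alpha_2,&\rho(0)-k_2\rho'(0)&=1,&\rho'(l)&=0 .
\end{aligned}
$$

By (6),

$$R-R_*=-\frac\varepsilon2\operatorname{Re}\int_0^l\rho\,U_\omega\overline Z\,dx+o(\varepsilon).$$

As $s\to\infty$, continuous dependence for linear two-point problems gives, uniformly on $[0,l]$,

$$sU_0\to H_l,\qquad sU_\omega\to\tilde H_l,\qquad s\rho\to f_l,\qquad s^2Z\to\psi_l .$$

In view of (11), we can fix first $s$ large and then $\varepsilon$ small so that $R>R_*$.

(iv) *Switching.* This feed has the form (1) with $c_0=1+\varepsilon$, $d_0=(1+\varepsilon)/\varepsilon$ and $\chi=c/c_0\in[0,1]$. Divide $(0,T)$ into $n$ equal intervals. On each of them, replace $\chi$ with the characteristic function of a subinterval, keeping the integral unchanged. The resulting alternating feeds converge weak-star to $(c,d)$. By Theorem 2.2, their gain exceeds $1$ for large $n$, and this persists for small $\gamma_1>0$. □

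## 3 The gain under nonlinear boundary conditions

### 3.1 Well-posedness of the periodic problem

Periodic states of (E2) are defined as before, with boundary terms $\int_{\Gamma_0}b_j(y)\varphi$.

**Theorem 3.1.** *Under (A1), Theorem 2.2 holds for (E2).*

*Proof.* Consider the scalar problem for $u$ with a given bounded $v\ge0$. Choose $M$ with $b_1(M)=\|c\|_\infty$, and replace $b_1$ outside $[0,M]$ by an increasing, globally Lipschitz extension. The period map preserves order, is nonexpansive in $L^2(\Omega)$, and leaves $\{0\le y\le M\}$ invariant. Its iterates starting from zero therefore increase to a fixed point.

Since $b_1$ is strictly increasing, testing with the positive part of a difference again gives the periodic comparison principle. So $S_1$, and likewise $S_2$, is well defined and reverses order.

The proof of Theorem 2.2 now applies with two changes. Limits in the boundary terms are justified by the compactness of the trace map $W(0,T)\to L^2(\Sigma_0)$. In step (ii), the boundary integrands become $\gamma_2\langle b_1(u)-b_1(\hat u)\rangle$ and $\gamma_1\langle b_2(\hat v)-b_2(v)\rangle$. These are nonnegative and vanish only where the traces agree. □

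### 3.2 The upper bound for convex boundary laws

**Theorem 3.2.** *Assume (A1), let $b_1,b_2$ be convex, and let $\gamma_1,\gamma_2>0$. Then every feed for (E2) satisfies $g<2/\min(\theta,1)$.*

*Proof.* On $\Gamma_0$, put $\beta_1=b_1'(u_*)$ and $e_1=\beta_1u_*-b_1(u_*)$. Both functions are bounded and nonnegative. By convexity,

$$b_1(y)\ge\beta_1y-e_1\quad\text{for }y\ge0,\qquad\text{with equality at }y=u_* .$$

The trace of $u_*$ on $\Gamma_0$ is not zero, since otherwise testing with $u_*$ would give $u_*=0$. As $b_1'(y)\ge b_1(y)/y>0$ for $y>0$, it follows that $\beta_1\ne0$. Define $\beta_2,e_2$ in the same way from $v_*$.

Replace the boundary term of $a_j$ with $\int_{\Gamma_0}\beta_jy\varphi$. The new forms are coercive, and Lemma 2.3 holds for the associated operators $G_j$ with the same proof. Define $h_1$ by

$$a_1(h_1,\varphi)=\int_{\Gamma_0}(\langle c\rangle+e_1)\varphi\qquad\forall\varphi\in H^1(\Omega),$$

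and $h_2$ analogously. These functions are nonnegative. They are also bounded, being solutions of coercive Robin problems with bounded data on a Lipschitz domain; see [16, Chapter 4] and [4].

For $\varphi\ge0$, the periodic state satisfies

$$(u_t,\varphi)+a_1(u,\varphi)\le\int_{\Gamma_0}(c+e_1)\varphi-\gamma_1\int_\Omega uv\varphi .$$

Since $\theta_1(c+e_1)\le\langle c\rangle+e_1$, comparison gives $\theta_1u\le h_1$. Averaging in time gives $\langle u\rangle\le h_1-\gamma_1G_1r$. For the steady state the inequality is an equality, so $u_*=h_1-\gamma_1G_1r_*$. The same argument applies to $v$. Thus (5) holds, and the rest of the proof of Theorem 2.4 is unchanged. □

### 3.3 An example with a concave boundary law

**Theorem 3.3.** *Consider the slab with $l=k_1=k_2=1$, $\alpha_1=\alpha_2=0$ and $b_2(y)=y$. Let $c=2\chi$ and $d=2(1-\chi)$, where $\chi$ is the characteristic function of $(0,T/2)$. The gain is unbounded as $\gamma_1,\gamma_2>0$ vary and $b_1$ ranges over the concave functions satisfying (A1).*

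*Proof.* By Theorem 3.1, it suffices to consider $\gamma_1=\gamma_2=0$. Take

$$b_1(y)=y+\frac y{y+\varepsilon^2}.$$

Since $b_1(\varepsilon)\ge1$, we have $u_*=b_1^{-1}(1)\le\varepsilon$. Moreover $v_*=1$, so $R_*\le\varepsilon$.

Let $w$ be the periodic solution of the linear problem (2) of Section 2.1 with $P=f=0$ and $e=c-1$. It is nonzero and has mean zero, so $w^+\ne0$. Since $b_1(y)\le y+1$, comparison gives $u\ge w$, and hence $u\ge w^+$. By the strong maximum principle, $v>0$ in $Q$. Neither $w$ nor $v$ depends on $\varepsilon$, and therefore

$$g\ge\frac1\varepsilon\int_0^1\langle w^+v\rangle\,dx\to\infty\qquad\text{as }\varepsilon\to0.\qquad\square$$
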